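# A Short Proof of Local Tracking of Bounded Trajectories for an Underwater Submersible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hampsey, van Goor, Banavar and Mahony recently proposed a tracking control for a fully actuated submersible on $\mathbf{SE}(3)$, and analysed it through a Hamiltonian error system with time-varying inertia. We give an elementary convergence proof in the body frame, where the inertia is constant. When the desired position and angular velocity are bounded, we obtain exponential tracking from an explicit neighbourhood of zero error, without invoking any stability theorem. The original statement omits these restrictions, although its proof is local and relies on both bounds. Three counterexamples show that none of the restrictions can be dropped.

## 1 Introduction

A submerged vehicle accelerates the water around it, and the resulting added mass couples its rotation to its translation (Leonard, 1997). A tracking controller for such a vehicle must therefore be analysed on the whole of $\mathbf{SE}(3)$.

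The standard tool for this kind of analysis is the total energy of the error (Koditschek, 1989). Its derivative controls only the velocity error, so a further argument is needed for the configuration. One classical device, often called Chetaev's trick, is to add a small product of the configuration and velocity errors. Bullo and Murray (1999) used it for tracking on manifolds. Lee, Chang and Eun (2017) combined it with the plain difference of body angular velocities to analyse an attitude controller.

A more recent line of work designs the controller around a right-invariant error on phase space. Hampsey et al. (2024, 2025) showed that this error obeys Lie-Poisson equations with a time-varying inertia, and Hampsey et al. (2026, Theorem 5.1) applied the construction to the submersible. All three analyses differentiate that inertia and conclude with Barbalat's lemma. The submersible proof also requires a long expansion in components and the LaSalle-Yoshizawa theorem.

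In this paper, we give a simpler proof of the submersible theorem, for the same control and the same class of inertias and gains. The error and the energy function are those of Hampsey et al., and the use of a cross term is classical. The simplification comes from subtracting the two momentum equations in body coordinates. The feedforward part of the control then cancels the mixed terms of a single bilinear expression, and the energy balance follows in one line. A cross term, weighted to absorb the lever arm in the control, completes the proof.

The statement of the theorem needs care. As printed, it asserts convergence of the error without restricting the initial state or the desired trajectory, and **in that form it is false**. Its proof uses three restrictions:

1. It concludes only for initial errors in some neighbourhood of the identity.
2. It takes the time-varying inertia to be uniformly bounded above and below, which is equivalent to boundedness of the desired position $x_d$.
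3. Its final limiting step needs the feedforward terms to vanish with the momentum error, which tacitly bounds the desired velocity.

We prove both conclusions of the theorem on an explicit neighbourhood, assuming bounds only on $x_d$ and on the desired angular velocity $\omega_d$. The desired linear velocity and input may be unbounded.

Notation is fixed in §2, the model in §3 and the error in §4. The theorem is proved in §5. In §6, which the proof does not use, we show that convergence can fail if locality or either bound is removed. The proofs are compared in §7.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The matrix $a^\times$ is defined by $a^\times b=a\times b$, and $(\cdot)^\vee$ is the inverse of $(\cdot)^\times$. For $B\in\mathbb R^{3\times3}$, let $\mathbb P(B)=\frac12(B-B^\top)$. Then

$$\operatorname{tr}(Ba^\times)=-2a^\top\mathbb P(B)^\vee. \tag{1}$$

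For $U=(\omega,v)$ and $P=(\pi,p)$ in $\mathbb R^6$, set

$$\operatorname{ad}^*_UP:=-(\omega\times\pi+v\times p,\ \omega\times p).$$

This expression is bilinear, and $U^\top\operatorname{ad}^*_UP=0$ by antisymmetry of the triple product.

By Rodrigues' formula, every $R\in\mathbf{SO}(3)$ has the form

$$R=\exp(2\alpha n^\times)=I+\sin(2\alpha)\,n^\times+2\sin^2\!\alpha\,(nn^\top-I), \tag{2}$$

with $|n|=1$ and $\sin\alpha,\cos\alpha\ge0$. In this notation, $\|R-I\|=2\sin\alpha$.

## 3 Dynamical Model for the Submersible

Consider a fully actuated, neutrally buoyant vehicle whose centres of mass and buoyancy coincide. Its state $\xi=((R,x),(\pi,p))$ consists of a pose in $\mathbf{SE}(3)$ and a body momentum $P=(\pi,p)=\mathbb IU$. Here $U=(\omega,v)$ is the body velocity. The inertia $\mathbb I$ is any constant symmetric positive-definite $6\times6$ matrix, so it may include arbitrary added mass coupling.

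With a piecewise continuous input $F=(\tau,f)$, the motion obeys Kirchhoff's equations

$$\dot R=R\omega^\times,\qquad \dot x=Rv,\qquad \dot P=\operatorname{ad}^*_UP+F. \tag{3}$$

## 4 Lie Group Error and Dynamics

A desired trajectory $\xi_d$ is a solution of (3) on $[0,\infty)$ with input $F_d=(\tau_d,f_d)$. A tilde denotes the actual value minus the desired value, so that $\tilde U=U-U_d$ and $\tilde P=\mathbb I\tilde U$. The adjoint matrix of the desired pose and its transpose are

$$A=\begin{pmatrix}R_d&0\\x_d^\times R_d&R_d\end{pmatrix},\qquad A^\top=\begin{pmatrix}R_d^\top&-R_d^\top x_d^\times\\0&R_d^\top\end{pmatrix}.$$

Each of $A$ and $A^{-1}$ is bounded exactly when $x_d$ is bounded.

The error $\xi_E=((R_E,x_E),P_E)$ of Hampsey et al. (2026) and the associated velocity $U_E$ are

$$R_E=RR_d^\top,\quad x_E=x-R_Ex_d,\quad P_E=(\pi_E,p_E)=A^{-\top}\tilde P,\quad U_E=(\omega_E,v_E)=A\tilde U.$$

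Differentiating the first two definitions gives

$$\dot R_E=R\tilde\omega^\times R_d^\top=R_E\omega_E^\times,\qquad \dot x_E=R\tilde v-R_E(\omega_E\times x_d)=R_Ev_E. \tag{4}$$

We will not need the dynamics of $P_E$. Instead, we subtract the two momentum equations and use bilinearity:

$$\dot{\tilde P}=\operatorname{ad}^*_{\tilde U}\tilde P+\operatorname{ad}^*_{\tilde U}P_d+\operatorname{ad}^*_{U_d}\tilde P+F-F_d. \tag{5}$$

## 5 Tracking Control

In this section, we state the control of Hampsey et al. (2026) and prove its convergence.

**Theorem 5.1.** *Let $\xi_d$ be a desired trajectory with $x_d$ and $\omega_d$ bounded. Let $K_p^R=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ satisfy $\mu:=\min_{i\ne j}(\lambda_i+\lambda_j)>0$, and let $K_d^R,K_p^x,K_d^x$ be symmetric positive definite. Apply to (3) the input*

$$\begin{aligned}
\tau={}&\tau_d+\tilde\omega\times\pi_d+\omega_d\times\tilde\pi+\tilde v\times p_d+v_d\times\tilde p-R_d^\top K_d^R\omega_E\\
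&-R_d^\top\mathbb P(K_p^RR_E)^\vee+(R_d^\top x_d)\times(R_d^\top K_d^xv_E+R^\top K_p^xx_E),\\
f={}&f_d+\tilde\omega\times p_d+\omega_d\times\tilde p-R_d^\top K_d^xv_E-R^\top K_p^xx_E,
\end{aligned} \tag{6}$$

*and define*

$$\mathcal L:=\tfrac12\tilde U^\top\mathbb I\tilde U+\tfrac12\operatorname{tr}\big(K_p^R(I-R_E)\big)+\tfrac12x_E^\top K_p^xx_E.$$

*Then the following hold.*

*(i) Every solution exists for all $t\ge0$, and $P_E$, $x_E$ and $\mathbb P(K_p^RR_E)$ tend to zero.*

*(ii) If $\mathcal L(0)<\mu$, then $\xi_E\to((I,0),(0,0))$ and $\xi-\xi_d\to0$, both exponentially. The identity error is locally exponentially stable.*

**Proof.** *Energy.* Put

$$g=(g_R,g_x):=\big(\mathbb P(K_p^RR_E)^\vee,\ R_E^\top K_p^xx_E\big),\qquad K_d:=\operatorname{diag}(K_d^R,K_d^x).$$

Since $R^\top=R_d^\top R_E^\top$ and rotations preserve cross products, the control (6) reads

$$F=F_d-\operatorname{ad}^*_{\tilde U}P_d-\operatorname{ad}^*_{U_d}\tilde P-A^\top(K_dU_E+g).$$

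Hence (5) becomes

$$\dot{\tilde P}=\operatorname{ad}^*_{\tilde U}\tilde P-A^\top(K_dU_E+g). \tag{7}$$

The first term of $\mathcal L$ therefore has derivative $\tilde U^\top\dot{\tilde P}=-U_E^\top(K_dU_E+g)$. By (1) and (4), the other two terms together have derivative $U_E^\top g$. Thus

$$\dot{\mathcal L}=-U_E^\top K_dU_E\le-c|\tilde U|^2 \tag{8}$$

for some $c>0$, because $A^{-1}$ is bounded. The trace term is bounded on $\mathbf{SO}(3)$, so $\tilde U$ and $x_E$ stay bounded and the solution exists for all $t\ge0$.

Below, all constants depend only on the inertia, the gains, the bounds on $x_d$ and $\omega_d$, and an upper bound $\ell$ for $\mathcal L(0)$.

*Cross term.* By (4), (7) and the bounds just obtained,

$$\dot g=O(|\tilde U|),\qquad \dot{\tilde P}=-A^\top g+O(|\tilde U|). \tag{9}$$

Let $z:=(\tilde U,g)$ and $N:=1+\sup_t|x_d|^2$, and define

$$W:=g_R^\top R_d\tilde\pi+N g_x^\top R_d\tilde p.$$

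Since $\dot R_d$ is bounded, (9) gives

$$\dot W=-|g_R|^2+g_R^\top(x_d\times g_x)-N|g_x|^2+O(|\tilde U||z|).$$

By Young's inequality, the first three terms sum to at most $-\frac12|g|^2=-\frac12|z|^2+\frac12|\tilde U|^2$, and the last is at most $\frac14|z|^2+O(|\tilde U|^2)$. In view of (8), for every sufficiently large constant $k$,

$$\frac{\mathrm d}{\mathrm dt}(k\mathcal L+W)\le-\tfrac14|z|^2. \tag{10}$$

The function $k\mathcal L+W$ is bounded, so $|z|^2$ is integrable on $[0,\infty)$. The derivative of $|z|^2$ is integrable too, since $\dot z=O(|z|)$ by (9). Hence $|z|^2$ has a limit, and this limit must be zero. This proves (i).

*Attitude.* Write $R_E$ in the form (2), and let $\kappa:=\operatorname{tr}K_p^R-n^\top K_p^Rn\ge\mu$. Then

$$\tfrac12\operatorname{tr}\big(K_p^R(I-R_E)\big)=\kappa\sin^2\alpha,\qquad n^\top g_R=\kappa\sin\alpha\cos\alpha. \tag{11}$$

The first identity follows from (2). The second follows by differentiating the first in $\alpha$ and using (1).

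If $\mathcal L(0)\le\ell<\mu$, then $\sin^2\alpha\le\ell/\mu$ for all time, and therefore

$$|g_R|\ge\mu\sqrt{1-\ell/\mu}\,\sin\alpha. \tag{12}$$

Now (i) gives $R_E\to I$, so $\xi_E\to((I,0),(0,0))$. It follows that $\xi-\xi_d\to0$, because

$$R-R_d=(R_E-I)R_d,\qquad x-x_d=x_E+(R_E-I)x_d,\qquad P-P_d=A^\top P_E. \tag{13}$$

For the rate, note that $g_R=\mathbb P(K_p^R(R_E-I))^\vee=O(\sin\alpha)$. Together with (11) and (12), this shows that $\mathcal L$ and $|z|^2$ are each bounded above and below by positive multiples of

$$\rho:=\|R_E-I\|^2+|x_E|^2+|P_E|^2.$$

Since $W=O(|z|^2)$, the same holds for $k\mathcal L+W$ when $k$ is large. Thus (10) yields $\rho(t)\le Ce^{-\gamma t}\rho(0)$ for some $C,\gamma>0$, and (13) carries this decay over to $\xi-\xi_d$. $\square$

**Remark 5.2.** The error inertia of Hampsey et al. (2026) is $\bar{\mathbb I}_t=A^{-\top}\mathbb IA^{-1}$, which is uniformly bounded above and below exactly when $x_d$ is bounded. Their error Hamiltonian $\frac12P_E^\top\bar{\mathbb I}_t^{-1}P_E$ equals $\frac12\tilde U^\top\mathbb I\tilde U$. Hence $\mathcal L$ is their Lyapunov function, with the factors $\frac12$ on the potential terms that (6) requires. We read the matrix $K_x^R$ in their statement as $K_p^R$.

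## 6 Counterexamples

Each example below removes one restriction from Theorem 5.1(ii) and keeps the other two. Equation (7), the equality in (8) and global existence hold without any bound on the desired trajectory. By full actuation, every smooth curve of poses defines a desired trajectory.

**Example 6.1 (large initial error).** Let $\tilde U=0$ and $x_E=0$, and let $R_E$ be a half-turn about a coordinate axis. Then $K_p^RR_E$ is diagonal, so $g=0$ and the error is constant by (4) and (7). By (11), one of the three axes gives $\mathcal L=\mu$. Thus convergence is not global, and the threshold $\mu$ cannot be raised.

In the remaining examples, $\mathbb I=I_6$ and all four gains equal $2I$. With $y:=R_E^\top x_E$ and $s:=v_E+y$, equation (7) becomes

$$\dot{\tilde\omega}=-2R_d^\top\big(\omega_E+\mathbb P(R_E)^\vee-x_d\times s\big),\qquad \dot{\tilde v}=-\tilde\omega\times\tilde v-2R_d^\top s. \tag{14}$$

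We consider planar motions, in which rotations are about $e_3$ and positions are horizontal. Equations (4) and (14) preserve this class. We identify horizontal vectors with complex numbers, so that $e_3^\times$ acts as multiplication by $i$.

**Example 6.2 (unbounded $\omega_d$).** Let $x_d=0$ and $R_d=\exp(\phi e_3^\times)$, where $\dot\phi=e^{2t}-2e^{-2t}$. The conditions $R_E=I$ and $\tilde\omega=0$ persist. The remaining equations are $\dot x_E=e^{i\phi}\tilde v$ and

$$\ddot x_E=(i\dot\phi-2)\dot x_E-2x_E.$$

For every $\varepsilon>0$, the curve $x_E=\varepsilon\exp(ie^{-2t})$ is a solution, since both sides equal $(4ie^{-2t}-4e^{-4t})x_E$. The initial error is $O(\varepsilon)$, yet $|x-x_d|=|x_E|=\varepsilon$ for all time. Both convergence claims fail, even though $x_d$ and $\bar{\mathbb I}_t$ are constant.

**Example 6.3 (unbounded $x_d$).** Convergence can fail even along a straight line travelled at unit speed. Let $R_d=I$ and $x_d=te_1$, and start the clock at a time $T\ge1$ to be chosen below. Write $R_E=\exp(\theta e_3^\times)$ and $w=\dot\theta$. Then $s=\tilde v-itw+y$, and

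$$\dot w=-2(w+\sin\theta-t\operatorname{Im}s),\qquad \dot{\tilde v}=-iw\tilde v-2s,\qquad \dot y=-iwy+s-y,$$

$$\mathcal L=\tfrac12w^2+\tfrac12|\tilde v|^2+2(1-\cos\theta)+|y|^2,\qquad \dot{\mathcal L}=-2w^2-2|s-y|^2.$$

At time $T$, take $\theta=\varepsilon\in(0,1]$ and $w=\tilde v=y=0$, so that $\varepsilon^2/2\le\mathcal L(T)\le\varepsilon^2$. We show that only part of this energy is ever dissipated. All constants in this example are independent of $\varepsilon$ and $T$.

Since $\mathcal L$ does not increase, $\tilde v$, $y$ and $\sin\theta$ are $O(\varepsilon)$. Set

$$\sigma:=s-\frac{i\sin\theta}{t},\qquad S:=|\sigma|^2+|y|^2,\qquad \delta:=\frac{\varepsilon+\sqrt S}{t},\qquad a:=t\operatorname{Im}\sigma.$$

The formula for $s$ gives $w=O(\delta)$, and the equations of motion give

$$\dot w=2(a-w),\qquad \dot\sigma=-\sigma-y-it\dot w+O(\delta),\qquad \dot y=\sigma-y+O(\delta).$$

Using $-4a(a-w)\le w^2$ and Young's inequality, we obtain

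$$\dot S=-2S-4a(a-w)+O(\delta\sqrt S)\le-\tfrac32S+C\,\frac{\varepsilon^2+S}{t^2}.$$

If $T^2\ge2C$, then $\dot S\le-S+C\varepsilon^2/t^2$. Since $S(T)\le\varepsilon^2/T^2$, integration gives $\int_T^\infty S\,\mathrm dt=O(\varepsilon^2/T)$. Moreover, $\dot{\mathcal L}=O(S+\varepsilon^2/t^2)$, so the total loss of energy is $O(\varepsilon^2/T)$.

We may therefore fix one $T$ such that $\mathcal L(t)\ge\varepsilon^2/4$ for all $t\ge T$ and all $\varepsilon\in(0,1]$. If $\xi_E$ tended to the identity, then $1-\cos\theta$, $y$ and $\tilde v=p_E$ would tend to zero. This would force $\liminf w^2\ge\varepsilon^2/2$, which contradicts $2\int_T^\infty w^2\,\mathrm dt\le\mathcal L(T)$. Hence arbitrarily small initial errors fail to converge.

## 7 Discussion

The proof of Hampsey et al. (2026) uses differentiation rules for the adjoint matrices, the Lie-Poisson equations for $P_E$, the derivative of $\bar{\mathbb I}_t^{-1}$, and a componentwise cancellation of triple products. Here all four are replaced by the subtraction (5). The time dependence of $\bar{\mathbb I}_t$ comes entirely from the change of variables $\tilde P\mapsto P_E$. That change of variables motivates the controller, but the analysis does not need it.

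The LaSalle-Yoshizawa theorem and Barbalat's lemma, with its uniform continuity requirement, are replaced by the single inequality (10). The appeal to isolation of the equilibrium is replaced by the standard axis-angle identities (11). The exponential rate and the sharp energy threshold come from these same two steps.

The examples show that the bounds cannot be deleted from the theorem, although convergence may still hold along particular unbounded trajectories. Example 6.3 also bears on the lever arm that Hampsey et al. (2026) identify as a drawback of their design. On a trajectory that leaves every bounded region, it can prevent convergence altogether.

## 8 Conclusion

We have proved local exponential tracking for the submersible controller of Hampsey et al. (2026), along every desired trajectory with bounded position and angular velocity. The proof consists of an energy balance with constant inertia, one cross term and Rodrigues' formula. Neither locality nor either bound can be omitted.
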